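# A short proof of the prediction bound for reduced rank regression with random projection

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the high-probability prediction bound of Guo, Balakrishnan and Bian for reduced rank regression with a randomly projected design and heteroscedastic errors. The estimation error is controlled by counting ranks, and the projection bias by one moment of Student's $t$ distribution. The resulting bound is stronger than the original: the bias term loses its factor of the truncation level, and the constants are smaller. Rank consistency follows from the same argument.

**MSC2020 subject classifications:** Primary 62H12; secondary 60B20.

**Keywords and phrases:** Reduced rank regression, random projection, oracle inequality, singular value thresholding, Student's $t$ distribution.

## 1. Introduction

Consider the multivariate linear model

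$$Y=XB+\varepsilon, \tag{1}$$

where $X\in\mathbb R^{n\times p}$ and $B\in\mathbb R^{p\times r}$ are fixed matrices of ranks $q$ and $r_0$, and the errors $\varepsilon_{ij}\sim N(0,\sigma_{ij}^2)$ are independent. Guo et al. [4] estimate $B$ by projecting the data onto $k$ random combinations of the predictors and then soft-thresholding the singular values. Their main result [4, Theorem 2.2] bounds the prediction error with high probability, and its companion [4, Theorem 2.1] gives rank consistency. This note proves both.

### 1.1. Existing work

The analysis in [4] builds on Bunea et al. [2] and Chen et al. [3], and has three parts.

The *estimation error* is bounded by identifying the estimator as a penalized minimizer, through von Neumann's trace inequality, and comparing values of the criterion. Koltchinskii et al. [6] obtained sharp inequalities of this kind from the subdifferential of the nuclear norm. We use instead the rank-counting argument familiar from matrix denoising; see Rigollet and Hütter [8] for hard thresholding.

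The *noise* is bounded by quoting inequalities from Tropp [10], which rest on Lieb's concavity theorem and Gaussian concentration. Our Lemma 1 is a known inequality. We prove it by the known integration by parts argument for the matrix Khintchine inequality, as in Tropp [11, Section 7].

The *projection bias* takes the most work. As in Slawski [9], it is reduced to the error of approximating all of $X$. Four results quoted from Halko et al. [5] are then combined by conditioning: a structural bound for projectors, a second moment formula, concentration of Lipschitz functions, and a tail bound for Gaussian pseudoinverses. Kressner and Lam [7, Theorem 9] gave a simpler tail bound for this approximation error. They apply the structural bound, and then Markov's inequality at an order where two Gaussian moments cancel. As they point out, their error factor does not decrease with oversampling, so their theorem does not yield the bound in [4].

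### 1.2. Main contributions of this work

The main simplification concerns the bias. We approximate only $XB$, using one explicit point of the projected space. The point comes from the matrix $XSS_1^+$ of Appendix B, which is standard in low-rank approximation [1, 5]. The random part of the resulting squared error is a weighted average of squared $t$ variables. Jensen's inequality lowers their degrees of freedom, which makes the cancellation in [7] available at lower moment orders and preserves the gain from oversampling.

One application of Markov's inequality then gives both failure terms for the bias. The four results from [5] and the conditioning argument are no longer needed, and the bound improves.

The complete proof of the two theorems uses Weyl's inequality, Gaussian integration by parts, and the inequalities of Jensen, Markov and Cauchy–Schwarz. It quotes no concentration theorem and no lemma of [4].

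### 1.3. Notation

We write $\lambda_i(A)$ for the singular values of $A$ in decreasing order, extended by zeros. The symbols $\|A\|_2$, $\|A\|_F$ and $\|A\|_*$ stand for the spectral, Frobenius and nuclear norms, and $A^+$ for the Moore–Penrose inverse. Also, $\langle A,A'\rangle=\operatorname{tr}(A^TA')$ and $a\wedge b=\min\{a,b\}$. Weyl's inequality is $|\lambda_i(A+Z)-\lambda_i(A)|\le\|Z\|_2$. For a centered random matrix $Z$, put

$$V(Z)=\max\{\|E\,ZZ^T\|_2,\ \|E\,Z^TZ\|_2\}.$$

## 2. Reduced rank regression with random projection

### 2.1. Rank consistency and the prediction bound

Let $S\in\mathbb R^{p\times k}$, $k\le q$, be a standard Gaussian matrix independent of $\varepsilon$. Let $\Pi$ be the orthogonal projector onto the range of $XS$, and put $\tilde X=\Pi X$. Since $\tilde XS=XS$, we have $\tilde X\tilde X^+=\Pi$.

Given the singular value decomposition $\Pi Y=\tilde U\tilde D\tilde V^T$ and tuning parameters $\mu\ge0$ and $\eta>0$, the estimators in [4] are

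$$\tilde B=\tilde X^+Y\tilde V\tilde D^+\tilde D_\mu\tilde V^T,\qquad \tilde r=\max\Big\{i:\lambda_i(\Pi Y)>\frac{k\mu}{\eta q}\Big\},$$

where $\tilde D_\mu=\operatorname{diag}[\{\lambda_i(\Pi Y)-\mu\}_+]$ and $\max\emptyset=0$. These definitions give

$$\Pi Y=\tilde XB+\Pi\varepsilon,\qquad \tilde X\tilde B=\tilde U\tilde D_\mu\tilde V^T. \tag{2}$$

Fix $\theta>0$ and define the noise level

$$\tau=(1+\theta)\sqrt{2V(\Pi\varepsilon)\log(n+r)},$$

where, as in [4], $V(\Pi\varepsilon)$ is computed with $S$ held fixed. The threshold chosen in [4] is

$$\mu=\frac{\eta q}{k\delta}\,\tau,\qquad \delta\in(0,1]. \tag{3}$$

**Theorem 2.1.** *Let $\mu$ be given by (3). For every $S$ such that $\lambda_{r_0}(\tilde XB)>2k\mu/(\eta q)$,*

$$\mathbb P(\tilde r\ne r_0\mid S)\le(n+r)^{-\theta^2},$$

*which tends to zero as $n+r\to\infty$.*

For an integer $0\le l<q$, split the compact singular value decomposition of $X$ as

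$$X=\Gamma_1\Lambda_1P_1^T+\Gamma_2\Lambda_2P_2^T, \tag{4}$$

where $\Lambda_1$ holds the $l$ largest singular values and $\Lambda_2$ the other $q-l$. The main result is as follows.

**Theorem 2.2.** *Let $\mu\ge\tau$. With failure probability at most $(n+r)^{-\theta^2}$, all $C\in\mathbb R^{p\times r}$ satisfy*

$$\|XB-\tilde X\tilde B\|_F^2\le\|XB-\tilde XC\|_F^2+2r_0(\mu+\tau)^2. \tag{5}$$

*If $k\ge l+2$ and $\gamma,t\ge1$, then*

$$\|XB-\tilde X\tilde B\|_F^2\le\|\Lambda_2\|_F^2\|B\|_F^2\Big[\frac{3(l\wedge1)t^2(\gamma+1)^2}{k-l+1}+1\Big]+2r_0(\mu+\tau)^2 \tag{6}$$

*with failure probability at most $(n+r)^{-\theta^2}+\max\{e^{-\gamma^2/2},\,t^{-(k-l)}\}$.*

Take square roots, and use $l\wedge1\le l$ and $\mu+\tau\le2\mu(1+\delta)$. This gives the two inequalities of [4, Theorem 2.2], within the failure probabilities stated there:

$$\|XB-\tilde X\tilde B\|_F\le\|XB-\tilde XC\|_F+2\mu(1+\delta)\sqrt{2r_0}, \tag{7}$$

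$$\|XB-\tilde X\tilde B\|_F\le\|\Lambda_2\|_F\|B\|_F\sqrt{\frac{3lt^2(\gamma+1)^2}{k-l+1}+1}+2\mu(1+\delta)\sqrt{2r_0}. \tag{8}$$

The assumption $\operatorname{rank}(C)\le r_0$ in [4] is dropped, and $k\ge l+4$ is relaxed to $k\ge l+2$.

**Remark 1.** The condition on $\mu$ is implicit in [4, Theorem 2.2]. The proof there uses

$$\mathbb P(\|\Pi\varepsilon\|_2\ge\delta\mu)\le(n+r)^{-\theta^2}, \tag{9}$$

which its noise estimate supplies when $\delta\mu\ge\tau$. Our condition $\mu\ge\tau$ is weaker. For the choice (3) it reads $\delta\le\eta q/k$, so admissible values of $\delta$ always exist, and every $\delta\in(0,1]$ is admissible when $k\le\eta q$. If (9) itself is taken as the hypothesis, the proof in Appendix B.2 applies with $\delta\mu$ in place of $\tau$.

**Remark 2.** The condition cannot be relaxed to $\mu\ge\rho\tau$ for any $\rho\in(0,1)$. Choose $\theta>0$ with $c=\rho(1+\theta)<1$. Take $X=I_n$, $k=r=n$ and $B=n^{-1}e_1e_1^T$, with $\sigma_{ii}=1$ and all other variances zero. Then $\Pi=I_n$ and $V(\Pi\varepsilon)=1$. Put $\mu=\rho\tau=c\sqrt{2\log(2n)}$.

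Each $i\ge2$ with $|\varepsilon_{ii}|>\mu+1$ contributes at least $1$ to the squared error. The number of such indices is binomial with mean $n^{1-c^2+o(1)}$. For $C=B$ and $l=0$, the right sides of (7) and (8) are $O(\sqrt{\log n})$. Hence both inequalities fail with probability tending to one.

### 2.2. The expected error

Theorem 2.3 of [4] is a separate bound in expectation. Its proof uses $E\Pi=(k/n)I_n$, which need not hold for a fixed design, and the bound is false as stated.

To see this, take $p=r=k=1$, $X=e_1\in\mathbb R^n$ and $B=\mu=1/n$, with $\sigma_{11}=1$ and $\sigma_{i1}=1/n$ for $i>1$. The expected error is at least $E|\varepsilon_{11}|-1/n$, while the bound [4, Eq. (10)] is $O(n^{-1/2})$. The following version holds for every design. It plays no part in Theorems 2.1 and 2.2.

**Proposition 2.1.** *For fixed $\mu\ge0$ and $C\in\mathbb R^{p\times r}$,*

$$E\|XB-\tilde X\tilde B\|_F\le\big(E\|XB-\tilde XC\|_F^2\big)^{1/2}+\Big(\sum_{i,j}\sigma_{ij}^2\,E\Pi_{ii}\Big)^{1/2}+\mu\sqrt{r_0}.$$

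When $E\Pi=(k/n)I_n$ and $r_0\ge1$, expanding the square recovers [4, Theorem 2.3].

## 3. Discussion

The gain of the factor $l$ in (6) has a simple source. The bias involves the action of $I-\Pi$ on the fixed matrix $XB$ only. Bounding it by $\|X-\tilde X\|_F\|B\|_F$ charges the full weight of $B$ to each of the $l$ leading singular directions.

The proof of (5) does not use the distribution of $\Pi$. Taking $\Pi$ to be the projector onto the $k$ leading left singular vectors of $X$, and $C=B$, gives the principal components bound [4, Corollary 2.5] under the same condition $\mu\ge\tau$.

## Appendix A: Two useful lemmas

**Lemma 1.** *Let $Z=\sum_a\xi_aM_a$ be a finite sum, with fixed $M_a\in\mathbb R^{n\times r}$ and independent standard normal $\xi_a$. Put $N=n+r$, $V=V(Z)$ and $\tau=(1+\theta)\sqrt{2V\log N}$. Then $\mathbb P(\|Z\|_2>\tau)\le N^{-\theta^2}$.*

*Proof.* We may assume $V>0$. Write

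$$H=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix}=\sum_a\xi_aA_a,\qquad\text{so that}\qquad\sum_aA_a^2=EH^2\preceq VI_N.$$

If $b,c\ge0$ are integers of equal parity, then $(x^b-y^b)(x^c-y^c)\ge0$ for all real $x,y$. Expressing a symmetric matrix $A$ in an orthonormal eigenbasis of $H$, with eigenvalues $x_i$, we obtain

$$\operatorname{tr}(AH^bAH^c)=\sum_{i,j}A_{ij}^2x_j^bx_i^c\le\sum_{i,j}A_{ij}^2x_i^{b+c}=\operatorname{tr}(A^2H^{b+c}).$$

The identity $E[\xi f(\xi)]=Ef'(\xi)$ for polynomials $f$ therefore gives, for $m\ge1$,

$$E\operatorname{tr}H^{2m}=\sum_aE\big[\xi_a\operatorname{tr}(A_aH^{2m-1})\big]=\sum_a\sum_{b+c=2m-2}E\operatorname{tr}(A_aH^bA_aH^c)\le(2m-1)V\,E\operatorname{tr}H^{2m-2}.$$

By induction, $E\operatorname{tr}H^{2m}/(2m)!\le N(V/2)^m/m!$. Since $\pm\|Z\|_2$ are eigenvalues of $H$, summing the series yields

$$Ee^{s\|Z\|_2}\le E\operatorname{tr}\cosh(sH)\le Ne^{s^2V/2}.$$

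Markov's inequality with $s=\tau/V$ bounds the probability by $N^{1-(1+\theta)^2}\le N^{-\theta^2}$. □

**Lemma 2.** *Let $S_1$ and $S_2$ be independent standard Gaussian matrices with $k$ columns, where $S_1$ has $l$ rows and $1\le l\le k-2$. Put $d=k-l+1$. For fixed matrices $L,K$ of compatible sizes and all $\gamma,t\ge1$,*

$$\mathbb P\Big\{\|LS_2S_1^+K\|_F^2>\frac{3t^2(\gamma+1)^2}{d}\|L\|_F^2\|K\|_F^2\Big\}\le\max\{e^{-\gamma^2/2},\,t^{-(k-l)}\}.$$

*Proof.* For fixed unit vectors $u$ and $v$, the variable $T=\sqrt d\,u^TS_2S_1^+v$ has Student's distribution with $d$ degrees of freedom. To check this classical fact, take $v=e_1$ by rotation invariance. Let $h$ be the component of the first row of $S_1$ orthogonal to the other rows. Then $h$ lies in the row space and $S_1h=\|h\|^2e_1$, so $S_1^+e_1=h/\|h\|^2$. Thus $T=\sqrt d\,g/\|h\|$, where $\|h\|^2\sim\chi_d^2$, and $g=u^TS_2h/\|h\|$ is standard normal and independent of $S_1$.

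Next, let $2\le m\le d-1$ be an integer, and realize $\chi_j^2=g_1^2+\dots+g_j^2$ with independent standard normal $g_i$. By symmetry, $\chi_d^2/d=E[\chi_{m+1}^2/(m+1)\mid\chi_d^2]$. Jensen's inequality for $x\mapsto x^{-m/2}$ gives

$$E|T|^m\le(m+1)^{m/2}\,E|g|^m\,E\chi_{m+1}^{-m}=(m+1)^{m/2}. \tag{10}$$

The equality holds because the density of $\chi_{m+1}$ is $x^m/E|g|^m$ times the density of $|g|$.

We may assume $L,K\ne0$. Normalizing the nonzero rows of $L$ and columns of $K$ shows that

$$W=\frac{d\,\|LS_2S_1^+K\|_F^2}{\|L\|_F^2\|K\|_F^2}$$

is a convex combination, with fixed weights, of variables distributed as $T^2$. By convexity and (10), $EW^{m/2}\le(m+1)^{m/2}$.

Choose $m=(\lfloor\gamma^2\rfloor+1)\wedge(k-l)$. Then $2\le m\le d-1$ and $m+1\le(\gamma+1)^2$, so Markov's inequality gives

$$\mathbb P\{W>3t^2(\gamma+1)^2\}\le3^{-m/2}\,t^{-m}.$$

If $m=k-l$, this is at most $t^{-(k-l)}$. Otherwise $m>\gamma^2$, and it is at most $e^{-\gamma^2/2}$. □

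## Appendix B: Proofs of the theorems and the proposition

Let $\mathcal E=\{\|\Pi\varepsilon\|_2\le\tau\}$. By Lemma 1, $\mathbb P(\mathcal E^c\mid S)\le(n+r)^{-\theta^2}$. Since $\operatorname{rank}(\tilde XB)\le r_0$, Weyl's inequality and (2) show that on $\mathcal E$,

$$\lambda_{r_0+1}(\Pi Y)\le\tau. \tag{11}$$

### B.1. Proof of Theorem 2.1

*Proof.* We argue as in [2, Theorem 2]. The cutoff defining $\tilde r$ equals $\tau/\delta\ge\tau$. On $\mathcal E$, (11) gives $\tilde r\le r_0$. Weyl's inequality also gives $\lambda_{r_0}(\Pi Y)>2\tau/\delta-\tau\ge\tau/\delta$, so $\tilde r\ge r_0$. □

### B.2. Proof of Theorem 2.2

*Proof.* Work on $\mathcal E$. By (2), (11) and $\mu\ge\tau$, the matrix $\tilde X\tilde B$ has rank at most $r_0$. Hence $\Delta=\tilde X\tilde B-\tilde XB$ satisfies

$$\operatorname{rank}(\Delta)\le2r_0,\qquad\|\Delta\|_2\le\|\tilde X\tilde B-\Pi Y\|_2+\|\Pi\varepsilon\|_2\le\mu+\tau.$$

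The columns of $\Delta$ lie in the range of $\Pi$. So, for every matrix $M$ with $\Pi M=M$,

$$\|XB-\tilde X\tilde B\|_F^2=\|(I-\Pi)XB\|_F^2+\|\Delta\|_F^2\le\|XB-M\|_F^2+2r_0(\mu+\tau)^2. \tag{12}$$

The choice $M=\tilde XC$ proves (5). The choice $M=0$ proves (6) for $l=0$, since then $\|\Lambda_2\|_F=\|X\|_F$.

For $l\ge1$, put $S_i=P_i^TS$ and $B_i=P_i^TB$ for $i=1,2$. Then $S_1$ and $S_2$ are independent standard Gaussian matrices, and $S_1S_1^+=I_l$ almost surely. Choose $M=XSS_1^+B_1$. The leading block of (4) cancels, leaving

$$XB-M=\Gamma_2\Lambda_2\,(B_2-S_2S_1^+B_1).$$

Let $\alpha=t(\gamma+1)\sqrt{3/(k-l+1)}$, and apply Lemma 2 with $L=\Lambda_2$ and $K=B_1$. Outside its exceptional event,

$$\|XB-M\|_F\le\|\Lambda_2\|_F\big(\|B_2\|_F+\alpha\|B_1\|_F\big)\le\|\Lambda_2\|_F\|B\|_F\sqrt{1+\alpha^2}.$$

The last step uses Cauchy–Schwarz and $\|B_1\|_F^2+\|B_2\|_F^2\le\|B\|_F^2$. Substituting in (12) and adding the two failure probabilities proves (6). □

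### B.3. Proof of Proposition 2.1

*Proof.* Let $\tilde XB=U_0D_0V_0^T$ be a compact singular value decomposition. Put $R_0=\mu U_0V_0^T$ and $R=\Pi Y-\tilde X\tilde B$. Both have spectral norm at most $\mu$, and

$$\langle R,\tilde X\tilde B\rangle=\mu\|\tilde X\tilde B\|_*\ge\langle R_0,\tilde X\tilde B\rangle,\qquad\langle R_0,\tilde XB\rangle=\mu\|\tilde XB\|_*\ge\langle R,\tilde XB\rangle.$$

Thus $\Delta=\tilde X\tilde B-\tilde XB=\Pi\varepsilon-R$ satisfies $\langle R-R_0,\Delta\rangle\ge0$. It follows that $\|\Delta\|_F^2\le\langle\Pi\varepsilon-R_0,\Delta\rangle$, and so $\|\Delta\|_F\le\|\Pi\varepsilon\|_F+\mu\sqrt{r_0}$. Since $\|(I-\Pi)XB\|_F\le\|XB-\tilde XC\|_F$, we obtain

$$\|XB-\tilde X\tilde B\|_F\le\|XB-\tilde XC\|_F+\|\Pi\varepsilon\|_F+\mu\sqrt{r_0}.$$

Take expectations, and use Jensen's inequality together with $E\|\Pi\varepsilon\|_F^2=\sum_{i,j}\sigma_{ij}^2E\Pi_{ii}$. □
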